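# Coupling public and private gradients cannot accelerate non-smooth convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed training combines gradients from a small public dataset with private gradients, in the hope of converging faster. For Lipschitz convex losses, $m$ public samples alone give excess risk $1/\sqrt m$, and $T$ private steps on abundant data give about $1/\sqrt T$. A fresh public batch at every step would give $1/\sqrt{mT}$. We prove that with a fixed public dataset, every first-order method with private iterates has excess risk $\tilde\Omega(1/\sqrt{m+T})$. This holds for any batch size, any rule for combining gradients, and any polynomial number of passes over the public data. It holds in quasi-polynomial dimension, and in polynomial dimension with an arbitrarily small loss in the exponent. We deduce the high-dimensional minimax rate of mixed training in terms of both sample sizes, the number of steps, the model size and the privacy budget.

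## 1 Introduction

Differentially private (DP) training [2] is expensive, because every step needs a large batch of per-sample gradients. Public data can be used freely, but in-distribution public data are scarce. Many methods therefore revisit a small public dataset throughout private training [3, 4, 5].

Liu, Bu, Wang, Zha and Karypis [1] study the most direct version, a weighted sum of the two gradients, and argue that it accelerates convergence. Their non-convex analysis takes the public gradient to be unbiased at every iterate. This is true for a fresh public batch, but a real method uses the same $m$ samples again and again. Their work thus raises a basic question: **how many private steps can a fixed public dataset save?**

Later work showed that public data cannot improve the worst-case *statistical* rate of convex optimization beyond the better of the two baselines [6, 7]. These results say nothing about the number of steps, and they vanish when private data are abundant. There is also good reason to expect a speed-up, since private gradients could correct the overfitting to the public samples. For smooth strongly convex finite sums, $m$ reused samples do divide the number of full gradients by about $\sqrt m$ [8].

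We show that for Lipschitz convex losses there is no such speed-up. The two resources only add (Table 1).

*Table 1: Excess risk with abundant private data, up to logarithms.*

| Resources | Excess risk |
|---|---|
| $m$ public samples | $1/\sqrt m$ |
| $T$ private steps | $1/\sqrt T$ |
| $T$ steps, each with $m$ fresh public samples | $1/\sqrt{mT}$ |
| $T$ private steps and $m$ reusable public samples (this work) | $1/\sqrt{m+T}$ |

Our contributions are the following.

1) We prove that excess risk $\beta$ requires $\tilde\Omega(\beta^{-2})$ public samples or $\tilde\Omega(\beta^{-2})$ private steps. Up to logarithms, a public dataset that is too small to solve the problem alone saves no steps.

2) The bound covers all randomized first-order methods with private iterates, with no span assumption. The dimension needed is only polylogarithmic in the private sample size, so the bound applies when the statistical cost of privacy is negligible.

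3) We obtain the minimax rate of mixed training in high dimension, including its dependence on the number of steps.

## 2 Preliminaries

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. An *instance* consists of a distribution $\mathcal D$, a loss $l(w,z)$ that is convex and 1-Lipschitz in $w$, and an oracle returning $l(w,z)$ and a subgradient. We draw $m$ public and $n$ private samples independently from $\mathcal D$. With $F(w)=\mathbb E_{z\sim\mathcal D}\,l(w,z)$, the excess risk of an output $\hat w$ is $\mathbb EF(\hat w)-\min_{\mathbb B}F$.

### 2.1 Differential Privacy

**Definition 2.1 (Gaussian DP [15]).** A mechanism is $\mu$-GDP if the probabilities $p,p'$ of any output event, under two datasets differing in one sample, satisfy $p\le\Phi(\Phi^{-1}(p')+\mu)$. Here $\Phi$ is the standard normal distribution function.

Cauchy–Schwarz, applied to the Gaussian likelihood ratio, gives
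$$p\le e^{\mu^2/2}\sqrt{p'}.\tag{1}$$

### 2.2 Differentially Private Optimization

**Definition 2.2.** A *$(T,Q,\mu)$-mixed method* is a randomized algorithm that accesses the loss through the oracle, in stages of two kinds.

- In a *public stage*, it evaluates one public sample at one point of $\mathbb B$.
- In a *private stage*, or step, it chooses a list of points of $\mathbb B$ and evaluates all $n$ private samples at all of them.

It uses at most $T$ private stages and at most $Q$ query points, where the output counts as a last query point. For every loss, oracle and public dataset, the list of query points is $\mu$-GDP in the private dataset.

Memory and computation are unrestricted. We assume $m,n,T\ge1$ and $Q>m+T$.

## 3 Combining public and private gradients in any way

The coupled update of [1], with clipping factors $C_i$ and Gaussian noise $Z_t$, moves along
$$-\alpha\sum_{j\ \mathrm{public}}g_{t,j}-(1-\alpha)\Big(\sum_{i\ \mathrm{private}}C_ig_{t,i}+Z_t\Big).$$
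With projection onto $\mathbb B$, this is a mixed method for every schedule of $\alpha$. Definition 2.2 also allows public pretraining, momentum, public mirror maps [3], adaptive clipping [4], subspace projection [5] and control variates.

**Theorem 3.1.** Let $\Lambda=(1+\ln n+\mu^2)^5$, and consider any $(T,Q,\mu)$-mixed method.

(a) There are absolute constants $c,C>0$ such that, if $d\ge Q^{C\ln Q}\Lambda$, then on some instance the excess risk is at least
$$\frac{c}{\ln Q\,\sqrt{T+m\ln^2Q}}.$$

(b) For every $\nu>0$ there are $c_\nu,C_\nu>0$ such that, if $d\ge Q^{C_\nu}\Lambda$, then on some instance the excess risk is at least
$$c_\nu\big((T+m)\ln Q\big)^{-1/2-\nu}.$$

**Remark 3.2.** The result does not rely on an adversarial choice of subgradients. It also holds for differentiable losses with $d$-Lipschitz gradients.

## 4 Convergence of mixed training

### 4.1 Convergence Analysis

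Both parts of Theorem 3.1 come from a construction on a tree with branching $b$ and depth $h$.

**Theorem 4.1.** There is an absolute constant $C$ with the following property. Let $b,h\ge2$ be integers and $D=b^h$. Suppose that
$$D\ge T+Cbhm\ln(QD)\qquad\text{and}\qquad d\ge(QD)^{Ch}\Lambda .$$
Then every $(T,Q,\mu)$-mixed method has excess risk at least $1/(70h\sqrt{bD})$ on some instance.

The proof is in Appendix B. Its idea is as follows. Each node $I$ of the tree hides a direction, and the method must advance through the $D$ leaves from left to right. A private step reveals one more leaf, and so does a public sample on which the query does not depend.

Every gradient also carries a *tag*, which lists the public samples on which its query depended. A sample that meets its own tag stops high in the tree. There it reveals only one noisy copy of the direction of a node $I$, and skipping $I$ takes about $|I|$ such copies.

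A method may try to evade the tags by running many side computations, each avoiding some of the samples. A hitting-set argument shows that this gains only a logarithmic factor. Privacy keeps the iterates nearly orthogonal to the tags of the private samples.

### 4.2 Optimal rate and the role of $\alpha$

**Corollary 4.2.** Suppose that $m\le n$, that $2\mu\sqrt{\ln(32nd)}\le1$, and that $d$ is as in Theorem 3.1(a). Up to factors polylogarithmic in $Q,n,d$, the minimax excess risk of $(T,Q,\mu)$-mixed methods is
$$\min\Big\{\frac1{\sqrt m},\ \ \frac1{\sqrt T}+\frac1{\sqrt n}+\frac{\sqrt d}{\mu n}\Big\}.$$

The first term is attained with public data only, and the second with private data only. Hence no choice of $\alpha$, and no other way of coupling, gives a polynomial gain on this class at any step budget.

## 5 Related works

Lowy et al. [6] and Ullah et al. [7] determine the statistical rate, which is Corollary 4.2 without the term $1/\sqrt T$. Menart and Nikolov [10] bound the number of gradient evaluations needed with private oracles. Their non-smooth instance gives every sample the same loss, so one public sample would solve it. The same is true of the classical lower bound [11]. Hiding that classical instance in a $1/m$ fraction of the population gives only $\Omega(1/(m\sqrt T))$.

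Jin, Karmarkar, Sidford and Wang [8] give the positive result for smooth finite sums. They solve subproblems so accurately that the iterates become almost independent of the stored samples. Arjevani and Shamir [9] study machines with similar losses. Their lower bounds shrink with the similarity parameter and do not cover i.i.d. data, and they leave the attainable rate in the non-smooth case open. Their machines may minimize local losses exactly, so their model differs from ours.

Our proof borrows several ideas:

- ordered maxima of affine functions, from Nemirovski [11];
- random embeddings, as in Woodworth and Srebro [12];
- losses that recognize the training set from the iterate, from Feldman [13] and Amir, Koren and Livni [14];
- the fact that privacy prevents tracing [19];
- random perturbations that isolate a maximizer, in the spirit of [20].

Our certificates are modelled on dual certificates in sparse recovery. The upper bound in Corollary 4.2 is the known localization method [16].

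## 6 Discussion

For high-dimensional Lipschitz convex losses, a reusable public sample is worth about one private step. Any general guarantee of acceleration through coupling must therefore use further structure, such as moderate smoothness or low dimension. Our result does not address the smooth non-convex setting of [1]. It also does not cover methods with hidden iterates, or methods that inspect the loss beyond its oracle. Whether the dependence on $\ln Q$ is necessary remains open.

## A Notation Statement

The hard distribution is uniform on $[M]$. The construction lives in an auxiliary space $\mathbb R^N$, which is then mapped to $\mathbb R^d$. The integers $M$ and $N$ are fixed in B.1.

| Notation | Meaning |
|---|---|
| $S$, $P$ | sets of public and of private samples |
| $R=100(m+1)Q$ | bound on the number of revealed records |
| $\eta=1/(4(h+1)R)$ | weight of a citation |
| $\omega=\eta/(300b^2hD)$ | ratio between scales of consecutive depths |
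| $\theta=\omega^{h+1}/(10bh)$ | scale of certificate costs |
| $\zeta'=\theta/(200D)^2$, $\ \zeta=\eta\zeta'/(100bhR)$ | slack in comparisons |
| $\epsilon=\zeta/(9Q\ln(100N))$, $\ \delta=\epsilon/(8bh)$ | embedding tolerances |
| $\gamma=3Q\epsilon$ | size of random offsets |
| $\Gamma=3\sqrt{bh}$ | normalization of the loss |

## B Main proofs

### B.1 The hard loss

**Tree.** The *nodes* are the intervals at depths $1,\dots,h$ of the complete $b$-ary tree with leaves $1,\dots,D$. The root serves as a parent but is not a node. For a leaf $j$, let $I_i(j)$ be the node of depth $i$ containing $j$. Let $\mathcal N(j)$ be the set of $bh$ nodes whose parent contains $j$.

Let $\Theta(j)=\sum_ij_i\omega^i$, where $j_1,\dots,j_h$ are the base-$b$ digits of $j-1$, most significant first. The digits after the $i$-th contribute at most $b\omega^{i+1}$.

**Atoms.** Each $z\in[M]$ has two *atoms*, $z^+$ and $z^-$. Each node $I$ has its own standard basis vectors: one vector $v_I$, and a vector $\phi_{I,a}$ for every atom $a$. Write $x_I$ for the component of $x$ in their span. Put
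$$k_I=2|I|,\qquad s_I=(100k_I)^{-1/2},\qquad \psi_{I,a}=s_Iv_I+\phi_{I,a}.$$
We omit $I$ when it is clear. Note that $ks^2=0.01$ and $\zeta'\le\theta s^4/4$.

The *defect* of $x$ at $I$ is
$$\Delta_I(x)=\sum_a\langle x,\phi_{I,a}\rangle-\langle x,v_I\rangle/s_I.$$
We call $x$ *balanced* at $I$ if the defect is zero. Equivalently, $x_I=\sum_ac_a\psi_{I,a}$ with $c_a=\langle x,\phi_{I,a}\rangle$.

**Certificates.** A *certificate* at a node consists of sets of atoms $C'\subseteq C$ and $C''$, with $|C|\le k$ and $|C''|\le1$, and a number
$$u\in\mathcal U=\Big\{\frac{\chi+4s^2i}{1+s^2i'}:\ \chi\in\{1,2\},\ \ i,i'\in\mathbb Z,\ \ 0\le i\le i'\le k\Big\}\subset[0.99,\,2.04].$$
Since $s^{-2}$ is an integer, distinct elements of $\mathcal U$ differ by at least $s^4/2$. The vector of the certificate is
$$q=-usv+us^2\sum_{a\in C}\phi_a-4s^2\sum_{a\in C'}\phi_a-\sum_{a\in C''}\phi_a .$$
It satisfies $\|q\|_1\le1.2$ and $\|q\|_2\le1.1$. If $x_I=\sum_ac_a\psi_a$, then
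$$\langle q,x\rangle=-us^2\sum_{a\notin C}c_a-4s^2\sum_{a\in C'}c_a-\sum_{a\in C''}c_a.\tag{2}$$
If $c$ has at most $k$ nonzero entries, then $C=\operatorname{supp}c$, $C'=C''=\emptyset$, $u=1$ gives value zero. We call this certificate *neutral* for $x$.

**Shapes.** A *shape* $\sigma$ consists of a leaf $j$, a depth $\ell\in\{1,\dots,h+1\}$, a set $J\subseteq\mathcal N(j)$, and a certificate $q_I$ for each $I\in J$. It is one of two kinds.

- If $\ell\le h$, it *stops* at $I_\ell(j)$, and we require $I_\ell(j)\in J$.
- If $\ell=h+1$, it is *full*, and we require $\max I=j$ for some $I\in J$.

Its *content* for $z\in[M]$ is
$$p_z(\sigma)=\sum_{I\in J}q_I-\sum_{i\le\min(\ell,h)}\phi_{I_i(j),z^-}+\sum_{i<\ell}\phi_{I_i(j),z^+}.$$
The last two sums are its *noise*. The shape *enters* the nodes $I_i(j)$ with $i<\ell$.

We add a symbol $*$, which stands for a generic private sample, and put $p_*(\sigma)=\sum_{I\in J}q_I$ for full $\sigma$. Every content satisfies $\|p\|_2^2\le4bh$ and $\|p\|_1\le2.2bh$.

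The defect of a content does not depend on $z$. It is zero at $I\notin J$. At $I\in J$ it is
$$\Delta_I=u(1+s^2|C|)-4s^2|C'|-\chi,\qquad\text{where }\chi=|C''|+\mathbf 1[\sigma\text{ stops at }I].\tag{3}$$
Define
$$\operatorname{cost}(\sigma)=\Theta(j)+2b\omega^{\ell+1}\mathbf 1[\ell\le h]+\theta\sum_{I\in J}\big(6s_I^2|C_I|+2|C_I''|+|\Delta_I|\big).$$
The last term is at most $5bh\theta=\omega^{h+1}/2$.

**Records.** Records are defined recursively. A *record* $\rho=(z,\sigma,\kappa,\iota)$ has:

- an *owner* $z\in[M]\cup\{*\}$;
- a shape $\sigma$, which must be full if $z=*$;
- a possibly empty set of previously defined records that it *cites*, with signs $\kappa(\rho')=\pm1$;
- a copy index $\iota\in[R]$.

We keep only records from which at most $R$ other records are reachable by citations. Define sets of samples by
$$B(\rho)=\bigcup_{\rho'\text{ cited}}A(\rho'),\qquad A(\rho)=(B(\rho)\cup\{z\})\setminus\{*\}.$$
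We call $A(\rho)$ the *label* of $\rho$. The *core* $\hat\rho$ is $(*,\sigma,\kappa,\iota)$ if $\sigma$ is full and $z\notin B(\rho)$. Otherwise $\hat\rho=\rho$.

Each record has one more standard basis vector $e_\rho$, its *tag*. Put $p_\rho=p_z(\sigma)$ and
$$\pi_\rho=p_\rho+\sum_{\rho'\in\{\rho,\hat\rho\}}e_{\rho'}+\eta\sum_{\rho'\text{ cited}}\kappa(\rho')\,\mathrm{wt}_{z,\ell}(\rho')\,e_{\rho'},$$
where
$$\mathrm{wt}_{z,\ell}(\rho')=1+(h+1-\ell)\mathbf 1[z\in A(\rho')].$$
The citation term has $\ell_1$ norm at most $1/4$. Hence $\|\pi_\rho\|_1\le4bh$ and $\|\pi_\rho\|_2^2\le6bh$.

**Sizes.** Let $N$ be the total number of basis vectors. A record is described by at most $R+1$ owners, shapes and copy indices, together with a signed graph on them. Thus $\ln N\le(QD)^{O(1)}\ln M$ and $1/\delta\le(QD)^{O(h)}\ln M$.

Take $M=\lceil((QD)^{C_1h}n^2e^{\mu^2})^2\rceil$ for a large constant $C_1$. For any constant $C_2$, a large enough $C$ in Theorem 4.1 then gives
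$$M\ge2\cdot10^4\,n^2e^{\mu^2}Q/\delta^2,\qquad d\ge C_2\,\delta^{-4}\ln(QN).\tag{4}$$

**The loss.** Let $U\in\mathbb R^{d\times N}$ have independent $\mathcal N(0,1/d)$ entries. For each core $r$, let $E_r$ be an independent exponential variable with mean one. With $|\kappa|$ the number of citations, define
$$o_\rho=-\operatorname{cost}(\sigma)-2\zeta|\kappa|-\gamma\ln E_{\hat\rho},\qquad l(w,z)=\frac1\Gamma\max_{\rho\text{ owned by }z}\big\{\langle U\pi_\rho,w\rangle+o_\rho\big\}.$$
Call a record *active* at $w$ if its affine function is within $\epsilon$ of this maximum, before division by $\Gamma$. The oracle returns the value and gradient of the first maximizer in a fixed order. We use only that the answer is determined by the active records and their affine functions.

### B.2 A shadow run

We compare the true run with a *shadow run* that uses the same samples and coins. It maintains the set $\mathcal K_t$ of records *revealed* by the end of stage $t$, starting from $\mathcal K_0=\emptyset$. Let $V_t=\operatorname{span}\{\pi_\rho:\rho\in\mathcal K_t\}$.

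For a query $w$ in stage $t$, let $y$ be the orthogonal projection of $U^\top w$ onto $V_{t-1}$. The *score* of a record $\rho$ is $\langle\pi_\rho,y\rangle+o_\rho$.

- For a query to a public sample $z$, reveal all records of $z$ whose score is within $3\epsilon$ of the best among records of $z$. Answer with the maximum restricted to these records.
- For a private query, reveal all records of $*$ whose score is within $3\epsilon$ of the best among records of $*$. Each private sample answers with its maximum restricted to its records having these cores. If it has none, it answers zero.

The output is a last query that reveals nothing. A core is *discovered* once a record with that core has been revealed.

The coordinates *belonging to* $z$ are the vectors $\phi_{I,z^\pm}$ and the tags of records owned by $z$. Let $W$ be the span of the coordinates belonging to the private samples.

**Lemma B.1.** With probability at least $0.9$, all of the following hold.

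- (G1) All entries of $U^\top U-\mathrm{Id}$ have magnitude at most $\delta^2/2$, and $|\ln E_r|\le\ln(100N)$ for all $r$.
- (G2) The shadow run discovers at most $100Q$ cores.
- (G3) For every query $w$ of the shadow run, made in stage $t$, the projection of $U^\top w$ onto $(V_{t-1}+W)^\perp$ has $\ell_\infty$ norm at most $\delta$.
- (G4) $S\cap P=\emptyset$. For every query $w$ of the true run, the projection of $U^\top w$ onto $W$ has $\ell_\infty$ norm at most $\delta$.

Under (G1) we have $\|U\pi_\rho\|\le\Gamma$, so the loss is 1-Lipschitz.

*Proof.* By (4), Gaussian concentration and a union bound, (G1) fails with probability at most $0.03$.

For (G2), number the query points $1,2,\dots$. Fix a core $r$ and all randomness except $E_r$. Until $r$ is discovered, the run agrees with the run that ignores the records with core $r$.

At point $i$, at most one record of the relevant owner has core $r$. In the run that ignores it, let $g_i$ be its score without the term $-\gamma\ln E_r$, minus the best other score. Put $g_i=-\infty$ if there is no such record or point. Then $r$ is discovered by point $i$ exactly when
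$$E_r\le u_i:=\max_{i'\le i}e^{(g_{i'}+3\epsilon)/\gamma}.$$
If $E_r<e^{-1/Q}u_i$, then $r$ was discovered before point $i$, or it is the core of the unique best record at point $i$. By concavity of $1-e^{-u}$, this event has probability at least $e^{-1/Q}\,\mathbb P(E_r\le u_i)$.

Let $\nu_i$ be the expected number of cores discovered by point $i$. Summing over $r$ gives $\nu_i\le e^{1/Q}(\nu_{i-1}+1)$, so $\nu_Q\le eQ$. By Markov's inequality, (G2) fails with probability at most $0.03$.

For (G3), condition on the samples, the coins and all $E_r$. If a private record $\rho$ has a core owned by $*$, then $\pi_\rho-\pi_{\hat\rho}\in W$. So before stage $t$ the shadow run has used $U$ only through its values on adaptively chosen vectors spanning $V_{t-1}+W$.

Given these values, $U$ is still an independent Gaussian map on the orthogonal complement. Each coordinate in (G3) is therefore a centered Gaussian of variance at most $1/d$. By (4), (G3) fails with probability at most $0.01$.

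For (G4), fix $U$ and $E$ satisfying (G1). Suppose that $i$ coordinates of $U^\top w$ exceed $\delta$ in magnitude. Summing the corresponding columns with signs gives $i\delta\le\sqrt{i+i^2\delta^2/2}$, so $i\le2/\delta^2$.

Call $z$ *hit* if such a coordinate belongs to it at some query. At most $2Q/\delta^2$ elements of $[M]$ are hit. If a private sample $z$ is replaced by an independent copy, then $z$ is hit with probability at most $2Q/(\delta^2M)$. By (1), Jensen's inequality and (4), it is hit in the original run with probability at most $0.01/n$. Finally, $\mathbb P(S\cap P\ne\emptyset)\le mn/M\le0.01$. ∎

We assume (G1)–(G4) throughout B.3–B.5.

### B.3 What the revealed records contain

A *state* is a pair $(A,t)$ with $A\subseteq[M]$. It describes what is known at stage $t$ using only the samples in $A$. Define:

- $\mathcal K(A,t)=\{\rho\in\mathcal K_t:A(\rho)\subseteq A\}$;
- $\mathcal X(A,t)$, the span of the contents of these records;
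- $K_I(A,t)$, the set of atoms $a$ such that $\phi_{I,a}$ occurs in the noise of one of these records.

A node $I$ is *heavy* if $|K_I(A,t)|>k_I$. The *progress* $\lambda(A,t)$ is the largest of $0$, the leaves of full records in $\mathcal K(A,t)$, and the values $\max I$ over heavy nodes $I$. It is nondecreasing in both arguments. A node is *live* if $\max I>\lambda(A,t)$.

Let $\rho$ be a revealed record with owner $z$ and leaf $j$. Let $t_\rho+1$ be the stage at which its core was discovered, and let $B=B(\rho)$. We call $\rho$ *sound* if the following hold.

- (S1) It cites only members of $\mathcal K_{t_\rho}$ and their cores, and $A(\rho)\subseteq S$.
- (S2) Each of its certificates satisfies $C_I\cup C''_I\subseteq K_I(B,t_\rho)$.
- (S3) Its content is balanced at every node $I$ that is live in $(B,t_\rho)$, except possibly when $\rho$ is full and $\max I=j$.
- (S4) If $z\notin B$, then $j\le\lambda(B,t_\rho)+1$.
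- (S5) If $z\neq *$, and $\rho$ enters a node $I$ that is live in $(B,t_\rho)$ with $z^+\notin K_I(B,t_\rho)$, then $\min I\le\lambda(B\setminus\{z\},t_\rho)+1$.

When $z\notin B$, (S5) follows from (S4). In Lemmas B.2–B.4 we assume that all records in $\mathcal K_t$ are sound.

**Lemma B.2.** The following hold in every state $(A,t)$.

(a) If $z^+\in K_I(A,t)$, then some $\rho\in\mathcal K(A,t)$ owned by $z$ satisfies
$$\lambda(B(\rho),t_\rho)\ge\max I\qquad\text{or}\qquad\lambda(B(\rho)\setminus\{z\},t_\rho)\ge\min I-1.$$

(b) Let $x\in\mathcal X(A,t)$. Then $\langle x,\phi_{I,a}\rangle=0$ for $a\notin K_I(A,t)$. At every live node, $x$ is balanced and has a neutral certificate. If the parent $I'$ of $I$ has $\min I'>\lambda(A,t)+1$, then $x_I=0$.

*Proof.* (a) Among the records of $z$ in $\mathcal K(A,t)$ that enter $I$, take one with the least $t_\rho$. Then $z^+\notin K_I(B(\rho),t_\rho)$. Either $I$ is not live in that state, or (S5) applies.

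(b) The first two claims follow from (S2), (S3) and monotonicity. Here we use that a live node is not heavy and does not end at the leaf of a full record.

For the last claim, note that $I$ is live. If $K_I(A,t)$ were nonempty, some sample would have entered $I'$, and (a) would give $\lambda(A,t)\ge\min I'-1$. So $K_I(A,t)$ is empty and $x_I=0$. ∎

For a fixed owner $z$, put
$$G_x(\sigma)=\langle p_z(\sigma),x\rangle-\operatorname{cost}(\sigma).$$

**Lemma B.3 (no skipping ahead).** Let $x\in\mathcal X(A,t)$ and $z\notin A$. Suppose that the leaf $j$ of $\sigma$ satisfies $\min I_i(j)>\lambda(A,t)+1$. Then some shape $\sigma'$ with the same $\ell$ has $G_x(\sigma')\ge G_x(\sigma)+\omega^i/2$.

*Proof.* Change the leaf to $j'=\lambda(A,t)+1$, and discard the certificates outside $\mathcal N(j')$. The parents of these nodes contain $j$ but not $j'$, so $x$ vanishes at these nodes by Lemma B.2(b). If the live node $I_{\min(\ell,h)}(j')$ has no certificate, add a neutral one. The result is a shape.

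The noise of $z$ is orthogonal to $x$, so the inner product with $x$ is unchanged. The digits for $j$ and $j'$ first differ at a position at most $i$. Hence the cost falls by at least $\omega^i(1-b\omega)-\omega^{h+1}/2\ge\omega^i/2$. ∎

**Lemma B.4 (certificates).** Let $x\in\mathcal X(A,t)$. Suppose that $G_x(\sigma')\le G_x(\sigma)+\zeta'$ for all $\sigma'$ with the same $j$ and $\ell$ as $\sigma$. Then:

- $C_I\cup C_I''\subseteq K_I(A,t)$ for all $I\in J$;
- $\Delta_I=0$ at every live node $I$, except possibly when $\sigma$ is full and $\max I=j$.

*Proof.* Fix $I\in J$ and write $K=K_I(A,t)$. Deleting an atom outside $K$ from $C$ and $C'$ leaves the inner product unchanged. By (3), it changes the defect by at most $4s^2$, so it saves at least $2\theta s^2>\zeta'$ in cost. Deleting such an atom from $C''$ saves at least $\theta$. This proves the first claim.

Now let $I$ be live, so that $x_I=\sum_{a\in K}c_a\psi_a$ with $|K|\le k$. For $a\in K\setminus C$, add $a$ to $C$, and also to $C'$ if $c_a<0$. By (2), this gains at least $0.99s^2|c_a|$, and it costs at most $10\theta s^2$. Hence $|c_a|\le11\theta$ for all $a\notin C$.

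Suppose that $\Delta_I\neq0$, and let $\chi$ be as in (3).

*Case $\chi\ge1$.* Replace $u$ by the value $u'\in\mathcal U$ that makes (3) vanish. This saves at least $\theta|u-u'|$. By (2), it loses at most $11\theta ks^2|u-u'|=0.11\,\theta|u-u'|$. Since $|u-u'|\ge s^4/2$, the net gain exceeds $\zeta'$, a contradiction.

*Case $\chi=0$.* Here $\Delta_I\ge0.95$. Setting $C''=\{a\}$ gains $-c_a$ and costs at most $3\theta$, so $c_a\ge-4\theta$ for every $a$. By (2), $\langle q_I,x\rangle\le16\theta ks^2=0.16\theta$. Removing $I$ from $J$ therefore gains at least $0.79\theta>\zeta'$. Since $\sigma$ does not stop at $I$, the result is still a shape unless $\sigma$ is full and $\max I=j$. ∎

For $y\in V_t$, write $\tau_\rho=\langle y,e_\rho\rangle$, and let $x$ be the part of $y$ outside the tag coordinates.

**Lemma B.5 (tags cannot be erased).** For every $A$ there is $x_A\in\mathcal X(A,t)$ such that every content $p$ satisfies
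$$|\langle p,x-x_A\rangle|\le16bh\sum_{\rho:\,A(\rho)\not\subseteq A}|\tau_\rho|.$$

*Proof.* Write $y=\sum_\rho c_\rho\pi_\rho$, with $c_\rho=0$ outside $\mathcal K_t$. Let $\mathcal O$ be the set of records whose label is not contained in $A$. Put $x_A=\sum_{\rho\notin\mathcal O}c_\rho p_\rho$ and $Y=\sum_{\rho\in\mathcal O}|c_\rho|$. We have
$$\tau_\rho=c_\rho+\sum_{\rho'\ne\rho:\ \hat\rho'=\rho}c_{\rho'}+r_\rho,$$
where $r_\rho$ comes from citations.

A record lies in $\mathcal O$ if it cites a member of $\mathcal O$ or has its core there. Thus $\sum_{\mathcal O}|r_\rho|\le Y/4$. The middle sum is empty unless $\rho$ is owned by $*$, and it involves only records with other owners. Solving first for those records and then for the records of $*$ gives
$$Y\le2\sum_{\rho\in\mathcal O}(|\tau_\rho|+|r_\rho|).$$
Hence $Y\le4\sum_{\mathcal O}|\tau_\rho|$. Finally, $|\langle p,p_\rho\rangle|\le4bh$. ∎

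**Lemma B.6.** Every revealed record is sound.

*Proof.* We use induction on the stage. Let $\rho=(z,\sigma,\kappa,\iota)$ be revealed for the first time in stage $t$, at a query with projection $y\in V_{t-1}$. Put $B=B(\rho)$.

Suppose first that its core was discovered in an earlier stage, through another record. The two records have the same shape, citations and $t_\rho$, and neither owner lies in $B$. So $\rho$ inherits (S1)–(S4), and hence (S5).

Otherwise $t_\rho=t-1$. Let $\mathcal K^+$ consist of $\mathcal K_{t-1}$ and its cores. By (G2) and (S1), this set has at most $R$ elements, is closed under citation, and supports $\tau$. In particular $\tau_\rho=\tau_{\hat\rho}=0$. Define
$$H(\sigma,\kappa)=G_x(\sigma)+\sum_{\rho'\text{ cited}}\big(\eta\,\kappa(\rho')\,\mathrm{wt}_{z,\ell}(\rho')\,\tau_{\rho'}-2\zeta\big).$$

Take any shape $\sigma'$ allowed for $z$ and any signed subset $\kappa'$ of $\mathcal K^+$. Since $R>100Q$, some copy index makes these a record of $z$ with an undiscovered core. Comparing its score with that of $\rho$ gives
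$$H(\sigma',\kappa')\le H(\sigma,\kappa)+3\epsilon+2\gamma\ln(100N)\le H(\sigma,\kappa)+\zeta.\tag{5}$$
If $\rho$ had citations outside $\mathcal K^+$, dropping them would gain at least $2\zeta$. This proves (S1).

Now let $\kappa'$ cite all of $\mathcal K^+$, with the signs of $\tau$. Put
$$\tau_{\rm out}=\sum_{A(\rho')\not\subseteq B}|\tau_{\rho'}|,\qquad\tau_{\rm own}=\sum_{A(\rho')\ni z}|\tau_{\rho'}|.$$
The records counted in $\tau_{\rm out}$ are not cited by $\rho$. So for every $\sigma'$ of depth $\ell'\le\ell$, (5) gives
$$G_x(\sigma')+\eta\tau_{\rm out}+(\ell-\ell')\eta\tau_{\rm own}\le G_x(\sigma)+3R\zeta.\tag{6}$$
Taking $\sigma'=\sigma$ shows that $\eta\tau_{\rm out}\le3R\zeta$. Lemma B.5 then turns (6) into
$$G_{x_B}(\sigma')+(\ell-\ell')\eta\tau_{\rm own}\le G_{x_B}(\sigma)+\zeta'.\tag{7}$$
Lemma B.4 now gives (S2) and (S3). Lemma B.3 with $i=h$ gives (S4).

For (S5), let $I=I_i(j)$ with $i<\ell$ be live in $(B,t-1)$, and suppose that $z^+\notin K_I(B,t-1)$. No record of $z$ in this state enters $I$. So in this state $z$ has no atom at any node strictly below $I$.

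Let $\sigma'$ be $\sigma$ with depth $i$ in place of $\ell$, adding a neutral certificate for $x_B$ at $I$ if $I\notin J$. The inner product with $x_B$ is unchanged. The cost rises by at most $2b\omega^{i+1}+\omega^{h+1}/2$. By (7), $\eta\tau_{\rm own}\le3b\omega^{i+1}$, and so
$$\tau_{\rm out}+\tau_{\rm own}\le4b\omega^{i+1}/\eta.$$

Apply Lemma B.5 to $B\setminus\{z\}$, and write $x'=x_{B\setminus\{z\}}$. By (6), every shape $\sigma''$ of depth $\ell$ satisfies
$$G_{x'}(\sigma'')\le G_{x'}(\sigma)+128b^2h\,\omega^{i+1}/\eta+3R\zeta<G_{x'}(\sigma)+\omega^i/2.$$
Lemma B.3 gives $\min I\le\lambda(B\setminus\{z\},t-1)+1$. ∎

### B.4 The shadow run is the true run

**Lemma B.7.** The two runs coincide. At every query, including the output, the affine function of each record is within $\epsilon$ of its score.

*Proof.* Suppose that the runs agree before stage $t$, so that they make the same queries in stage $t$. By (S1) and (S2), $V_{t-1}\perp W$. Thus (G3) and (G4) give $\|U^\top w-y\|_\infty\le2\delta$. Since $\|\pi_\rho\|_1\le4bh$, each affine function is within $\epsilon$ of its score.

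Every active record therefore scores within $3\epsilon$ of the best record of its owner. For a public query, all active records are revealed, and the answers agree.

Now let $\rho=(z,\sigma,\kappa,\iota)$ be active for a private sample $z$. We claim that its core is owned by $*$. If not, then $\hat\rho=\rho$ and $\tau_\rho=0$, so the derivation of (5) applies to $\rho$. Hence $\rho$ cites only members of $\mathcal K^+$, and $z\notin B(\rho)$. So $\sigma$ is not full, and it stops at $I_\ell(j)$.

Choose a deepest node $I\in J$, taking $I_\ell(j)$ if possible. Then $I\subseteq I_\ell(j)$, and the leaf $j'=\max I$ satisfies $J\subseteq\mathcal N(j')$. The same certificates thus form a full shape $\sigma'$ with leaf $j'$.

Replacing $\sigma$ by $\sigma'$ changes neither the inner product with $x$ nor the citation weights. It lowers the cost by at least $2b\omega^{\ell+1}-b\omega^{\ell+1}-\theta>\zeta$. This contradicts (5) and proves the claim.

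Since $y\perp W$, the records $\rho$ and $\hat\rho$ have the same score. The best record of $*$ is revealed, so its label lies in $S$. It is therefore the core of a record of $z$ with the same score. It follows that $\hat\rho$ is within $3\epsilon$ of the best record of $*$. So $\hat\rho$ is revealed, and the answers agree. ∎

### B.5 Progress is slow

Let $t_{\rm end}$ be the last stage before the output.

**Lemma B.8.** With $L=\ln((2R+1)D)$,
$$\lambda(S,t_{\rm end})\le T+m+2bhmL.$$

*Proof.* Call a state *marked* if it is $(S,t_{\rm end})$, or if it is $(B(\rho),t_\rho)$ or $(B(\rho)\setminus\{z\},t_\rho)$ for a revealed record $\rho$ with owner $z$. There are at most $2R+1$ marked states.

For a marked state $(A,t)$ and a heavy node $I$ of depth $i$, consider the set of samples with an atom in $K_I(A,t)$. This is a subset of $A\subseteq S$ with more than $n_i=b^{h-i}$ elements. At each depth there are at most $e^L$ such sets.

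If depth $i$ has any such set, then $m>n_i$. By a union bound, $\lceil mL/n_i\rceil$ uniform draws from $S$ meet all of these sets with positive probability. So there is a set $Z_i$ that meets all of them and has $|Z_i|\le2mL/n_i$. If depth $i$ has none, take $Z_i=\emptyset$.

Let $T_t$ be the number of private stages up to $t$, and define
$$\Psi(A,t)=T_t+|A|+\sum_{i=1}^hbn_i\,|A\cap Z_i|.$$
This is nondecreasing in both arguments. We show by induction on $t$ that $\lambda\le\Psi$ on marked states. If $\lambda(A,t)>0$, there are three cases.

1. *It is the leaf of a record $\rho$ owned by $*$.* This record was revealed in a private stage in $(t_\rho,t]$. By (S4), $\lambda(A,t)\le\Psi(B(\rho),t_\rho)+1\le\Psi(A,t)$.

2. *It is the leaf $j$ of a full record owned by $z\in A$.* Apply Lemma B.2(a) to the node $\{j\}$. Either an earlier marked state within $A$ has progress at least $j$, or one within $A\setminus\{z\}$ has progress at least $j-1$. Removing $z$ lowers $\Psi$ by at least one, so $j\le\Psi(A,t)$ in both cases.

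3. *It is $\max I$ for a heavy node $I$ of depth $i$.* Choose $z\in A\cap Z_i$ with an atom in $K_I(A,t)$. If $i=1$, then $\Psi(A,t)\ge bn_1=D$. Otherwise $z$ has entered the parent of $I$, which has $bn_i$ leaves. Apply Lemma B.2(a) to that parent. Either an earlier marked state within $A$ has progress at least $\max I$, or one within $A\setminus\{z\}$ has progress at least $\max I-bn_i$. Removing $z$ lowers $\Psi$ by at least $bn_i$, so $\max I\le\Psi(A,t)$.

Finally, $\Psi(S,t_{\rm end})\le T+m+2bhmL$. ∎

### B.6 Proof of Theorem 4.1

Assume (G1)–(G4). By Lemma B.8 and the hypothesis on $D$, the last leaf $\{D\}$ is live in $(S,t_{\rm end})$. At the output $\hat w$ we have $x\in\mathcal X(S,t_{\rm end})$, so there is a neutral certificate at this leaf.

For $z\notin S$, take a full record of $z$ with leaf $D$, this single certificate, no citations and an undiscovered core. Its score is at least $-b\omega-\omega^{h+1}/2-\zeta$. By Lemma B.7, $\Gamma\,l(\hat w,z)\ge-2b\omega$.

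The elements of $S$ have total mass at most $m/M$, and their losses are at least $-2$. Therefore
$$\Gamma F(\hat w)\ge-3b\omega.$$

Now let $y^*=\sum_Iv_I/s_I$. Then $\|y^*\|_1\le\|y^*\|_2^2=200hD$. Every record has at least one certificate, so $\langle\pi_\rho,y^*\rangle\le-0.99$. By (G1),
$$\langle U\pi_\rho,Uy^*\rangle\le-0.9,\qquad\|Uy^*\|\le15\sqrt{hD}.$$
All offsets are at most $\zeta$. So the point $w^*=Uy^*/(15\sqrt{hD})\in\mathbb B$ satisfies
$$\Gamma F(w^*)\le-0.06/\sqrt{hD}+\zeta.$$
Since $3b\omega+\zeta\le0.01/\sqrt{hD}$, we obtain
$$F(\hat w)-F(w^*)\ge\frac1{60h\sqrt{bD}}.$$

By Lemma B.1 and averaging, some fixed $(U,E)$ satisfying (G1) makes this inequality hold with probability at least $0.9$. On that instance the excess risk is at least $1/(70h\sqrt{bD})$. ∎

### B.7 Proof of Theorem 3.1 and Remark 3.2

For (a), take $b=2$ and the least $h$ that satisfies the condition on $D$. Then $h=O(\ln Q)$ and $D=O(T+m\ln^2Q)$.

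For (b), take $h=1+\lceil1/\nu\rceil$ and $b=\lceil(C_h(T+m)\ln Q)^{1/(h-1)}\rceil$ with $C_h$ large. The condition on $D$ holds, and
$$\sqrt{bD}=O_h\big(((T+m)\ln Q)^{1/2+1/(h-1)}\big).$$

For the remark, replace each loss by its Moreau envelope with parameter $r=\epsilon/(2\Gamma)$. The envelope is convex, 1-Lipschitz and within $r$ of the loss. Its gradient is $1/r$-Lipschitz, and $1/r\le d$. Its value and gradient at $w$ depend only on the loss within distance $r$ of $w$, and hence only on the active records. The proof above therefore applies, with a negligible change in the risk. ∎

### B.8 Proof of Corollary 4.2

*Lower bound.* Ullah et al. [7] prove the following for $\varepsilon_0\le1$, $\delta_0\le1/(16(m+n)d)$ and $d$ above an absolute constant. Every algorithm that is $(\varepsilon_0,\delta_0)$-DP in the private samples has, on some Lipschitz convex instance, excess risk
$$\Omega\Big(\min\Big\{\frac1{\sqrt m},\ \frac1{\sqrt{m+n}}+\frac{\sqrt d}{(m+n)\varepsilon_0}\Big\}\Big).$$
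A $\mu$-GDP mechanism is $(\mu^2/2+\mu\sqrt{2\ln(1/\delta_0)},\,\delta_0)$-DP. So we may take $\delta_0=1/(32nd)$ and $\varepsilon_0=2\mu\sqrt{\ln(32nd)}$. The larger of this bound and Theorem 3.1(a) gives the claim.

*Upper bound.* One pass of SGD over the public data gives $O(1/\sqrt m)$. For the other term we follow [16].

Use $k=\lceil\log_2(2n)\rceil$ phases. Each has $n_0=\lfloor n/k\rfloor$ new private samples and $T_0=\lfloor T/k\rfloor$ steps. If either number is zero, the claim is trivial up to logarithms. Put
$$\beta^2=\frac1{T_0}+\frac1{n_0}+\frac{d}{(n_0\mu)^2},\qquad r_i=2^i\beta,\qquad w_0=0.$$

Phase $i$ minimizes its empirical loss plus $\frac{r_i}2\|w-w_{i-1}\|^2$ over $\mathbb B$. The minimizer $\bar w_i$ lies within $1/r_i$ of $w_{i-1}$. On that region, run projected full-batch subgradient descent with Gaussian noise of standard deviation $2\sqrt{T_0}/(n_0\mu)$ per coordinate. By composition [15], the iterates of all phases together are $\mu$-GDP.

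On an $r$-strongly convex objective with gradient second moment $G^2$, the weighted average of the iterates has expected error at most $2G^2/(rT_0)$ [17]. Here $G^2\le4+4dT_0/(n_0\mu)^2$. So the output $w_i$ satisfies $\mathbb E\|w_i-\bar w_i\|^2\le16\beta^2/r_i^2$.

Let $\bar w_0$ minimize $F$ on $\mathbb B$. Stability of regularized empirical minimization [18] gives
$$\mathbb E[F(\bar w_i)-F(\bar w_{i-1})]\le\frac{r_i}2\,\mathbb E\|\bar w_{i-1}-w_{i-1}\|^2+\frac4{r_in_0}.$$
These bounds sum to $O(\beta)$. Also $\mathbb E\|w_k-\bar w_k\|\le4\cdot2^{-k}=O(\beta)$. Hence $w_k$ has excess risk $O(\beta)$, which is the second term up to a factor $O(\ln(2n))$. ∎
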